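# A SHORT PROOF OF THE INITIALIZATION-SELECTED REGIME HIERARCHY FOR BFGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence rate of a quasi-Newton method can depend on its starting point, even on a convex objective with one minimizer. A recent theorem exhibits infinitely many such rates for BFGS and L-BFGS on a regularized pinball loss. Its proof composes phase maps and certifies the line-search decisions through six rational margins and three polynomials, treating two parameter ranges separately. We give a short, self-contained proof. The secant equation handles both optimizers at once, and every line-search decision follows from confining one number $w$ to the interval $(u-1,2]$, where $u$ is the ratio of the two slopes of the loss. The argument has no parameter cases and covers a larger range than the original theorem. It also determines exactly which parameters support the hierarchy.

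## 1 INTRODUCTION

The cost of a line-search method includes the trials it rejects. An exact convergence rate therefore requires knowing every decision of the search. Anonymous (2026, Theorem 3.5) determines these decisions for an infinite family of starting points on one convex objective. From the $m$th point, BFGS and L-BFGS repeat a pattern of $m+3$ trials, and the rates per trial decrease strictly to $1/2$ as $m$ grows. We call that paper *the source*.

Most of the source's proof checks that the line search really follows the proposed pattern, for every $m$ and every admissible parameter. This note replaces those checks with one observation. In the second search of the pattern, measure step lengths in units of $2^{-m}$, and let $w$ be the length at which the objective climbs back to its starting value. If the pattern contracts the state by $q$, then

$$w=\frac{u-1}{1-q}.$$

With Armijo parameter $c_1$, a step of $j\ge1$ units passes the Armijo test exactly when $j(1+c_1u)<w$. The hypotheses of the theorem give

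$$1+c_1u\;\le\;u-1\;<\;w\;\le\;2.$$

The first inequality is the source's bound on $c_1$, and the last is its cubic bound on $u$. Thus the search halves its step until $j=1$, whatever the value of $m$. The bound $w\le2$ also settles the first search.

This note provides:

- **One reduction for both optimizers.** The secant equation replaces the separate matrix and two-loop calculations.
- **One verification for all parameters.** The bounds on $w$ replace the phase maps, margins, and polynomial certificates. No result of the source is assumed.
- **The exact parameter range.** The same calculation gives necessary and sufficient conditions, which include the source's maximality statements.

## 2 RELATED WORK

**The regime hierarchy.** The theorem, its starting points, and its constants are due to Anonymous (2026). The proof there, in Appendices A and C–G, is the only earlier one we know. We keep its plan of closing one two-step return and repeating it by homogeneity. Our final comparison of the rates is also the source's, written without logarithms. What changes is the reduction to one dimension and, chiefly, the verification of the return.

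**Nonsmooth quasi-Newton dynamics.** The line search is that of Lewis & Overton (2008; 2013), who analyze BFGS on $|x|$ using the classical fact that the secant equation determines the update in one variable. As we recall, their 2008 report also considers the tilted function $\max\{x,-ux\}$. Our reduction applies the same classical fact on an invariant line. The matrix definition of L-BFGS is from Nocedal (1980).

**Self-similar BFGS orbits.** Xie (2026) uses a three-step cycle, repeated by homogeneity, to make BFGS converge to a nonstationary point of a convex polyhedral function. Chen (2026) uses six-step orbits to obtain rates per trial that approach one along a family of objectives. These constructions concern other objectives and are not needed here.

## 3 THEORY: THE HIERARCHY FROM ONE SCALAR BOUND

Section 3.1 fixes the setting, Section 3.2 reduces it to one dimension, and Section 3.3 states the theorem. Appendices A and B contain the complete proof.

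### 3.1 PRELIMINARIES AND NOTATION

Fix a unit vector $a\in\mathbb R^d$, $d\ge1$, and constants $u,\mu>0$. The regularized pinball objective is

$$\mathcal F(\theta)=f(a^\top\theta)+\frac\mu2\|\theta-(a^\top\theta)a\|_2^2,\qquad f(x)=\max\{x,-ux\}.$$

**Optimizers.** Both methods start with $H_0=I$ and search along $p_k=-H_k\nabla\mathcal F(\theta_k)$. With $s_k=\theta_{k+1}-\theta_k$ and $y_k=\nabla\mathcal F(\theta_{k+1})-\nabla\mathcal F(\theta_k)$, they set

$$H_{k+1}=V_k^\top G_kV_k+\frac{s_ks_k^\top}{s_k^\top y_k},\qquad V_k=I-\frac{y_ks_k^\top}{s_k^\top y_k}.\tag{1}$$

For BFGS, $G_k=H_k$. For L-BFGS with memory $M\ge1$, the matrix $G_k$ is built from a scaled identity and at most $M-1$ older pairs. The usual two-loop recursion implements multiplication by the matrix (1) (Nocedal & Wright, 2006, Section 7.2). The choice of $G_k$ will not matter.

**Line search.** Let $0\le c_1<c_2<1$. A trial length $t$ is labeled $\mathsf A$ if it violates the strict Armijo inequality

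$$\mathcal F(\theta+tp)-\mathcal F(\theta)<c_1t\,\nabla\mathcal F(\theta)^\top p.$$

A trial that satisfies this inequality is accepted, with label $\mathsf S$, if $\mathcal F$ is differentiable there and $\nabla\mathcal F(\theta+tp)^\top p>c_2\nabla\mathcal F(\theta)^\top p$. All remaining trials are labeled $\mathsf W$.

Each search begins with $t=1$ and the bracket $(0,\infty)$. An $\mathsf A$ trial becomes the upper end of the bracket, and a $\mathsf W$ trial becomes the lower end. The next trial is $2t$ while the bracket is unbounded, and its midpoint otherwise. We write $v_n$ for the objective value at the $n$th trial of the whole run, counting rejected trials.

### 3.2 DIMENSION-FREE DYNAMICS FROM THE SECANT EQUATION

**Proposition 3.1 (Secant reduction).** *Let $\theta_0=x_0a$ with $x_0\ne0$. Under either method, $\theta_k=x_ka$ and $H_ka=h_ka$, where*

$$h_0=1,\qquad h_{k+1}=\frac{|x_{k+1}-x_k|}{u+1}.\tag{2}$$

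*Trial $t$ tests the point $za$ with $z=x_k-th_kf'(x_k)$. If $zx_k\ge0$, its label is $\mathsf W$. If $zx_k<0$, its label is $\mathsf S$ when*

$$f(z)-f(x_k)<c_1f'(x_k)(z-x_k),\tag{3}$$

*and $\mathsf A$ otherwise.*

**Remark 3.2 (Other updates).** The only property of (1) used in the proof is $H_{k+1}y_k=s_k$. All results below therefore hold for any well-defined update that satisfies this equation.

### 3.3 THE INFINITE REGIME HIERARCHY

For $m\ge1$, the source's constants are

$$\sigma_m^+=\frac{2(u+1)(u+1-2^{-m}u)}{(u+1)^2-2^{1-m}u},\qquad q_m=\frac{2^{1-m}u}{(u+1)^2},\qquad \rho_m=q_m^{1/(m+3)}.$$

Let $\varphi(u)=u^3-u^2-3u-3$. Since $\varphi(u)/u^3$ increases strictly for $u>0$ and $\varphi(5/2)<0<\varphi(8/3)$, the cubic has one positive root $u_*\in(5/2,8/3)$, and it is negative on $(0,u_*)$.

**Theorem 3.3 (Regime hierarchy).** *Suppose that*

$$2\le u\le u_*,\qquad 0\le c_1\le\frac{u-2}{u},\qquad c_1<c_2<1.\tag{4}$$

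*For any $m\ge1$, run BFGS, or L-BFGS with any memory $M\ge1$, from $\theta_0=\sigma_m^+a$. Then:*

1. *The searches alternate forever between the words $\mathsf{WS}$ and $\mathsf A^m\mathsf S$, so each two-step return costs $m+3$ trials.*
2. *For every $k\ge0$, $(x_{k+2},h_{k+2})=q_m(x_k,h_k)$.*
3. *The rate per trial is $\lim_{n\to\infty}v_n^{1/n}=\rho_m$.*

*Moreover, $\rho_1>\rho_2>\cdots>1/2$ and $\rho_m\to1/2$.*

**Remark 3.4 (Relation to the original statement).** The source assumes (4) together with one of two further conditions: $c_1=0$, or $21/10\le u\le13/6$. The latter interval lies inside $[2,u_*]$. Theorem 3.3 therefore contains the source's Theorem 3.5, including its boundary cases.

**Remark 3.5 (Where the proof becomes shorter).** In the source's notation, $w=2^m(u+1)\sigma_m^-$, a rescaling of its second phase. In this scale the hypotheses bound $w$ directly and uniformly in $m$, and the orbit is simply

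$$2-qw\;\longmapsto\;-qw\;\longmapsto\;q(2-qw),\qquad q=q_m.$$

| Task | Source | This note |
|---|---|---|
| Remove dimension and memory | Block update and two-loop calculation (App. A) | $H_{k+1}y_k=s_k$ |
| Close the orbit | Two phase maps and two phases (Apps. C, D) | Identity (7) |
| Verify decisions for $c_1=0$ | Six rational margins (App. E) | Bounds (8) and (9) |
| Verify decisions for $c_1>0$ | Three polynomials in $(2^m,u,c_1)$, with monotonicity and endpoint checks (App. F) | The same bounds |

## 4 THE EXACT PARAMETER RANGE

The proof evaluates each Armijo test exactly, so it also yields a converse. Put $w_m=(u-1)/(1-q_m)$.

**Corollary 4.1 (Exact feasibility).** *Let $u>0$ and $0\le c_1<c_2<1$. The run from $\sigma_m^+a$ repeats $\mathsf{WS}/\mathsf A^m\mathsf S$ if and only if*

$$1+c_1u<w_m\le2(1+c_1u),\qquad (u+1)q_mw_m<2(1-c_1).\tag{5}$$

*This holds for every $m\ge1$ if and only if*

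$$c_1\le\frac{u-2}{u},\qquad w_1\le2(1+c_1u),\qquad \frac{uw_1}{u+1}<2(1-c_1).\tag{6}$$

**Remark 4.2 (Sharpness).** At $c_1=0$, the first two conditions in (6) say $2\le u\le u_*$, so this interval is maximal. The first condition also shows that the bound on $c_1$ in (4) cannot be raised for any $u$. Its minimum over $[21/10,13/6]$ is $1/21$. These are the maximality claims of the source's Remark 3.7. Appendix C proves the corollary.

## 5 DISCUSSION AND LIMITATIONS

The argument concerns exact arithmetic and starting points on the line spanned by $a$. The source's finite-horizon persistence theorem and its calculus for general traces are separate results, which we neither use nor reprove. Persistence requires strict line-search margins, and Appendix B supplies them. Under (4), no trial meets the kink, and an Armijo test is tied only when $(u,c_1,m)=(u_*,0,1)$.

## 6 CONCLUSION

The regime hierarchy follows from the secant equation, two explicit line searches, and the bound $u-1<w\le2$. This bound also explains the hypotheses. Its lower end makes the step $2^{-m}$ acceptable, and its upper end makes all the preceding steps of that search too long.

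## AI USE STATEMENT

This note was written by an AI system. The proofs use no computer calculation and have not been formally verified.

## APPENDIX

## A SECANT REDUCTION

We prove Proposition 3.1 by induction. Suppose $\theta_k=x_ka$ and $H_ka=h_ka$, with $x_k\ne0$ and $h_k>0$. We have $\mathcal F(xa)=f(x)$, and $\nabla\mathcal F(xa)=f'(x)a$ for $x\ne0$. Hence the trial points are as stated, and the Armijo test is (3).

Up to the kink, $f$ is linear, so Armijo holds because $c_1<1$. Such a trial is labeled $\mathsf W$, since the slope along $p_k$ is either undefined or still equal to its negative initial value. Beyond the kink that slope is positive, so the curvature test holds and (3) alone decides the label.

An accepted step therefore crosses the kink, which gives $y_k=(u+1)\operatorname{sign}(x_{k+1}-x_k)\,a$ and $s_k^\top y_k>0$. Since $V_ky_k=0$, equation (1) yields $H_{k+1}y_k=s_k$. This says $H_{k+1}a=h_{k+1}a$, with $h_{k+1}>0$ given by (2). ∎

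## B PROOF OF THE HIERARCHY

We prove Theorem 3.3. Write $q=q_m\in(0,1/4]$ and $w=(u-1)/(1-q)$. Divide the numerator and denominator of $\sigma_m^+$ by $(u+1)^2$ and use $w-qw=u-1$ to obtain

$$x_0=\frac{2-(u+1)q}{1-q}=2-qw=u+1-w.\tag{7}$$

**The bounds.** By (4) and $0<q\le q_1=u/(u+1)^2$,

$$1+c_1u\;\le\;u-1\;<\;w\;\le\;\frac{u-1}{1-q_1}\;=\;2+\frac{\varphi(u)}{u^2+u+1}\;\le\;2.\tag{8}$$

Since $w\le2$ and $u<8/3$, it follows that

$$(u+1)qw\;\le\;\frac{2u}{u+1}\;<\;\frac32\;<\;\frac4u\;\le\;2(1-c_1).\tag{9}$$

**The first search.** The state is $(x_0,h_0)=(2-qw,1)$. Trial $1$ tests $1-qw$, which is positive by (9), so its label is $\mathsf W$. Trial $2$ tests $-qw<0$, where (3) reads

$$(u+1)qw-2<-2c_1.\tag{10}$$

This holds by (9). The word is $\mathsf{WS}$, and (2) gives $(x_1,h_1)=(-qw,\,2/(u+1))$.

**The second search.** A trial $t=j2^{-m}$ with $j\ge1$ moves to the right by $th_1u=j(u+1)q$. By (7), it tests

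$$z_j=q\bigl(j(u+1)-w\bigr)\;\ge\;z_1=qx_0>0.$$

The left side of (3) is $z_j-uqw=(u+1)q(j-w)$, and the right side is $-c_1uj(u+1)q$. Thus (3) reads

$$j(1+c_1u)<w.\tag{11}$$

By (8), this fails for $j\ge2$ and holds for $j=1$. The search starts at $j=2^m$, halves $m$ times, and accepts $j=1$. The word is $\mathsf A^m\mathsf S$, and (2) gives

$$(x_2,h_2)=(qx_0,\,q)=q(x_0,h_0).$$

**Repetition.** In Proposition 3.1, multiplying $(x_k,h_k)$ by a positive constant multiplies the trial points, both sides of (3), and the next state by that constant. No label changes. The two searches therefore repeat forever, scaled by $q$ at each return. This proves claims 1 and 2.

**The rates.** No trial point is zero, so $v_n>0$, and the scaling gives $v_{n+m+3}=qv_n$. The sequence $v_n/\rho_m^n$ is thus positive and periodic. Hence $v_n^{1/n}\to\rho_m$, both over all trials and along the accepted ones. This proves claim 3. Finally,

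$$\rho_m=\frac12\left(\frac{16u}{(u+1)^2}\right)^{1/(m+3)}.$$

The base does not depend on $m$, and it exceeds $1$ because $2\le u<3$. So $\rho_m$ decreases strictly to $1/2$. ∎

## C EXACT FEASIBILITY

We prove Corollary 4.1. Identity (7) holds for every $u>0$, and $x_0>0$ because $(u+1)q<1$. If $u\le1$, then $w\le0$ and $x_0\ge2$. Trial $2$ does not cross the kink, so the trace does not occur, and (5) and (6) both fail.

Let $u>1$, so that $w>0$. The derivations of (10) and (11) as forms of the Armijo test used only (7), $w>0$, and $x_0>0$. If the trace occurs, then (10) holds, while (11) holds at $j=1$ and fails at $j=2$. These are the conditions (5).

Conversely, (5) gives $qw<2/(u+1)<1$, so the first trial is $\mathsf W$. It also gives (10), and it makes (11) true at $j=1$ and false for all $j\ge2$. The two searches and their repetition then proceed as in Appendix B.

As $m$ grows, $q_m$ decreases strictly to $0$ and $w_m$ decreases strictly to $u-1$. The two upper bounds in (5) therefore hold for all $m$ exactly when they hold for $m=1$. The lower bound holds for all $m$ exactly when $1+c_1u\le u-1$. Together these conditions are (6). ∎
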